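# Spurious Local Minima of the Censored LAD Criterion with Smooth Convex Designs and Weakly Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caner (2006) gives the square root $n$ rate for the global minimizer of Powell's censored LAD criterion with weakly dependent errors. We determine how far this rate extends to local minimizers. The errors are β-mixing, have no ties, and have a bounded density that is bounded below near its zero median. There are $d\ge3$ regressors, iid over time and independent of the errors. Their support is a smooth, positively curved convex body cut by the true censoring hyperplane. When their density is bounded above and below, every local minimizer with at least $Cn^{2/(d+3)}(\log n)^{(d+1)/(d+3)}$ positive fitted values is square root $n$ consistent. This threshold is sharp up to the constant. The number of strict local minimizers has exact order $n^{(2d-2)/(d+3)}$ in probability, and exact order $n^{(2d-3)/(d+3)}$ in any fixed ball about the origin. Only $O_p(1)$ of them are near the true parameter.

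Keywords: Censored regression, Local minima, Maximum score, Empirical process methods.

Short Title: Local Minima of Censored LAD.

MSC: primary 62F12, secondary 60D05.

## 1 Introduction

Rates of convergence for M-estimators are usually proved for a global optimizer. Without convexity, a descent algorithm can only be expected to find a local one. The censored least absolute deviations (LAD) estimator of Powell (1984) is a leading case. Pollard (1990) analyzed it by empirical process methods. Caner (2006, Proposition 1) gave the $n^{1/2}$ rate with β-mixing errors, as an application of a theory that needs neither convexity nor differentiability. Later work covers dynamic models (de Jong and Herrera, 2011), many regressors (Müller and van de Geer, 2016) and unit roots (Bykhovskaya and Duffy, 2025). These results concern global minimizers.

Local minimizers have been studied in the computational literature. Womersley (1986) gave optimality conditions, and Buchinsky (1994) and Fitzenberger (1997) developed algorithms. Fitzenberger and Winker (2007) and Bilias, Florios and Skouras (2019) showed numerically that standard algorithms can miss the global minimum. To our knowledge, neither the number of local minimizers in a random sample nor a sharp condition for their consistency has been found.

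This article answers both questions when there are at least three iid exogenous regressors on a smooth, positively curved convex body. First, the $n^{1/2}$ rate holds simultaneously for all local minimizers whose number of positive fitted values exceeds a threshold. Second, this threshold cannot be lowered by more than a constant factor. Third, we obtain the exact order of the number of strict local minimizers. With six or more regressors uniform on a ball, there are asymptotically more of them than observations. The lower bounds hold for every error process we allow, including iid normal errors.

The mechanism links Caner's two examples, censored LAD with its standard rate and maximum score with its non-standard rate. When the positive fitted values are small, the derivative of Powell's criterion in the intercept is, up to sign, close to a maximum score criterion. Its noise can cancel its drift where the true censoring hyperplane meets the boundary of the support. This is the kind of balance studied by Kim and Pollard (1990).

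In related work, Auer, Herbster and Warmuth (1996) built data sets on which a single neuron has many local minima. Our data are instead drawn from a correctly specified model. Mei, Bai and Montanari (2018) showed that several smooth non-convex criteria have a unique local minimizer in a bounded set in large samples. Reeds (1985) showed that the number of false local maxima of the Cauchy location likelihood is asymptotically Poisson. Here the number grows polynomially.

We borrow three ideas. Summing over interpolating subsets follows Koenker and Bassett (1978), and Rényi and Sulanke (1963) in random geometry. Differentiating toward the true parameter is familiar from single neuron models (Yehudai and Shamir, 2020). The empirical process tools are from van der Vaart and Wellner (1996).

Section 2 collects basic properties of the criterion. Section 3 gives the rate of convergence, Section 4 the lower bound and the count, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm and $t_+=\max(t,0)$, and we set $\operatorname{sgn}0=0$. All proofs are in the Appendix.

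## 2 Basic Properties of the Criterion

Let $z_i$ have law $\mu$ with support $\mathcal Z\subset R^d$. Put $x_i=(1,z_i')'$ and $p=d+1$. We observe $x_i$ and $y_i=(x_i'\tau_0+u_i)_+$ for $i=1,\dots,n$. Powell's criterion is

$$S_n(\tau)=\sum_{i=1}^n|y_i-(x_i'\tau)_+|=\sum_{i=1}^n\big[y_i-(x_i'\tau)_++2(x_i'\tau-y_i)_+\big],\qquad \tau\in R^p. \tag{1}$$

Write $m_\tau(z)=(1,z')\tau$, $m_0=m_{\tau_0}$ and $h_\tau=m_\tau-m_0$.

**Definition 1.** (Local minimizer). *A point $\tau$ is a local minimizer if $S_n(\tau)\le S_n(\tau_1)$ for all $\tau_1$ near $\tau$. It is strict if the inequality is strict for $\tau_1\ne\tau$.*

**Definition 2.** (Active set). *The active set of $\tau$ is $A_\tau=\{z\in\mathcal Z:m_\tau(z)>0\}$. The number of positive fitted values is $K_n(\tau)=\#\{i:z_i\in A_\tau\}$. When $A_\tau$ is not empty, let*

$$k(\tau)=n\mu(A_\tau),\qquad \Delta(\tau)=\sup_{A_\tau}|h_\tau|,\qquad \bar\Delta(\tau)=\min(\Delta(\tau),1).$$

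**Definition 3.** (β-mixing). *For a strictly stationary sequence $u_i$, the coefficient $\beta(j)$ is the total variation distance between the joint law of $(u_i)_{i\le0}$ and $(u_i)_{i\ge j}$ and the product of their laws.*

The criterion is piecewise linear. Let

$$G(\tau)=\sum_{i=1}^n1_{A_\tau}(z_i)\operatorname{sgn}(u_i-h_\tau(z_i))\,x_i .$$

Its one-sided derivative in the direction $v$ is

$$S_n'(\tau;v)=-v'G(\tau)+\sum_{x_i'\tau=y_i>0}|x_i'v|+\sum_{x_i'\tau=y_i=0}(x_i'v)_+-\sum_{x_i'\tau=0<y_i}(x_i'v)_+. \tag{2}$$

We also use the known interpolation property (Womersley, 1986; Fitzenberger, 1997). At a strict local minimizer, the vectors $x_i$ with $x_i'\tau=y_i$ span $R^p$. Otherwise (1) would be locally concave along a line orthogonal to them. So every strict local minimizer equals $\tau_I$ for some set $I$ of $p$ indices, where $\tau_I$ solves $x_i'\tau=y_i$ for $i\in I$. Its active set is not empty, since otherwise lowering the intercept would leave $S_n$ unchanged.

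## 3 Rate of Convergence for Local Minimizers

We use the following assumptions throughout.

**Assumption A.1.** *The $u_i$ are strictly stationary with $\beta(j)=O(j^{-L})$ for some $L>1$, and $P(u_i=u_j)=0$ for $i\ne j$.*

**Assumption A.2.** *The distribution function $F$ of $u_i$ satisfies $F(0)=1/2$. It has a bounded density that is bounded away from zero near zero.*

**Assumption A.3.** *The $z_i$ are iid and independent of the error process, and $d\ge3$. The support $\mathcal Z$ is a convex body with $C^2$ boundary and positive Gaussian curvature. For some $b\ge0$, the density of $\mu$ on $\mathcal Z$ lies between two positive multiples of $\operatorname{dist}(z,\partial\mathcal Z)^b$.*

**Assumption A.4.** *The function $m_0$ takes both signs on $\mathcal Z$.*

The mixing rate in A.1 includes the exponential rate of Caner's Assumption B.1. Assumption A.3 is more specific than his conditions on the regressors, because the exponents below reflect the shape of the support. Assumption A.4 says that the conditional median is censored for some regressor values and not for others.

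Let $F_n$ be the empirical distribution function of the errors, and let $a_n=1+n^{1/2}\sup_t|F_n(t)-F(t)|$. Mixing is used only to obtain

$$a_n=O_p(1). \tag{3}$$

This follows from Theorem 1 of Doukhan, Massart and Rio (1995). By that theorem, a class with finite $L_{2q}$ bracketing entropy integral obeys the uniform central limit theorem when $q>1$ and $L>q/(q-1)$. Indicators of half-lines qualify for every $q$.

For $\tau\neq\tau_0$ with nonempty active set, define

$$g_\tau(z,u)=1_{A_\tau}(z)\,\frac{|h_\tau(z)|}{\Delta(\tau)}\,\big(1-2\cdot1\{u\,h_\tau(z)\ge h_\tau(z)^2\}\big).$$

Almost surely no hyperplane contains more than $d$ of the $z_i$. Hence (2) gives, for all such $\tau$,

$$S_n'(\tau;\tau_0-\tau)\le\Delta(\tau)\Big[d-\sum_{i=1}^ng_\tau(z_i,u_i)\Big]. \tag{4}$$

For a Borel set $U\subset\mathcal Z$, let $\mathcal M_U$ consist of the functions $g_\tau$ and $1_{A_\tau}$ with $A_\tau\subset U$. We need the following standard maximal inequality.

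**Lemma 1.** *Under Assumption A.3, conditionally on the errors and for every $q\ge2$,*

$$\Big\|\sup_{g\in\mathcal M_U}\Big|\sum_{i=1}^n\big(g(z_i,u_i)-Eg(z_i,u_i)\big)\Big|\Big\|_q\le C\,[\,q\,(n\mu(U)+q)\,]^{1/2},$$

*where $C$ depends only on $d$.*

Define

$$\kappa=d+1+2b,\qquad r_n=n^{-1/(\kappa+2)},\qquad k_n=n^{2/(\kappa+2)}(\log n)^{\kappa/(\kappa+2)} .$$

**Theorem 1.** *Under Assumptions A.1–A.4 there is a constant $C_*$ with the following property. The set $\mathcal T_n$ of local minimizers with $K_n(\tau)\ge C_*k_n$ is nonempty with probability tending to one, and*

$$\sup_{\tau\in\mathcal T_n}n^{1/2}\|\tau-\tau_0\|=O_p(1).$$

**Remarks.**

1. The theorem needs no bound on the parameter set and no moments of the errors.

2. The number $K_n(\tau)$ is observed. Since $\kappa\ge4$, we have $k_n\le n^{1/3}(\log n)^{2/3}$. So any local minimizer with at least $n^{1/2}$ positive fitted values has the rate of Caner's Proposition 1. This check requires no knowledge of $C_*$ or $b$.

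## 4 Spurious Local Minimizers

This section describes what happens below the threshold of Theorem 1.

### 4.1 Sharpness of the threshold

**Theorem 2.** *Under Assumptions A.1–A.4 there are constants $c_*>0$ and $\eta>0$ with the following property. For every $R>0$, with probability tending to one, $S_n$ has a strict local minimizer $\tau$ such that*

$$K_n(\tau)\ge c_*k_n,\qquad \|\tau\|\le R,\qquad \|\tau-\tau_0\|>\eta .$$

**Remarks.**

1. Replacing $C_*$ by $c_*$ in Theorem 1 destroys even consistency. A compact parameter set does not help if it contains a neighborhood of the origin.

2. The exponent has a simple heuristic explanation. A cap of $\mathcal Z$ with width $r$ and depth $r^2$ holds about $nr^\kappa$ observations. Suppose it meets the hyperplane $m_0=0$. Then the number of uncensored minus censored observations in it has mean $O(nr^{\kappa+1})$ and standard deviation of order $(nr^\kappa)^{1/2}$. The two balance at $r=r_n$. The logarithm appears because there are polynomially many disjoint caps of this kind.

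### 4.2 The number of local minimizers

For $0<R\le\infty$, let $N_n(R)$ be the number of strict local minimizers with $\|\tau\|\le R$. Put

$$\Lambda_n(\infty)=n^{(2d-2)/(\kappa+2)},\qquad \Lambda_n(R)=n^{(2d-3)/(\kappa+2)}\quad\text{for }R<\infty .$$

**Theorem 3.** *Under Assumptions A.1–A.4, for each $0<R\le\infty$ there is $c_R>0$ such that*

$$N_n(R)=O_p(\Lambda_n(R))\qquad\text{and}\qquad P\big(N_n(R)\ge c_R\Lambda_n(R)\big)\to1 .$$

*With $\eta$ as in Theorem 2, the number of strict local minimizers within distance $\eta$ of $\tau_0$ is $O_p(1)$.*

**Remark.** Take regressors uniform on an ellipsoid, so that $b=0$. For $d=3$ the number of strict local minimizers has order $n^{2/3}$, and order $n^{1/2}$ in a fixed ball about the origin. The total grows faster than $n$ when $d\ge6$. The number in a fixed ball does so when $d\ge7$.

## 5 Conclusion

Under Assumptions A.1–A.4, the square root $n$ rate of censored LAD holds for all local minimizers with at least $C_*k_n$ positive fitted values, and the order $k_n$ cannot be improved. Below this threshold lie polynomially many inconsistent strict local minimizers. We do not estimate the chance that a particular algorithm stops at one of them. We also do not treat $d\le2$, supports with flat faces, or serially dependent regressors.

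## Appendix

We condition on the errors, so $P$ and $E$ refer to the regressors. By A.1 and (3), we may assume that the errors are distinct and that $a_n\le(\log n)^{1/2}$. All bounds are uniform over such errors. Positive constants $c,C$ may change from line to line, $\asymp$ means equality up to such constants, and $n$ is large. Since $\kappa\ge4$,

$$a_nn^{-1/2}\le r_n^{5/2}. \tag{5}$$

For $e\in\partial\mathcal Z$, let $\nu(e)$ be the outer unit normal and $\Pi_e$ the projection onto $\nu(e)^\perp\cong R^{d-1}$. Define the cap $U(e,r)$ and its coordinates by

$$U(e,r)=\{z\in\mathcal Z:\nu(e)'(e-z)\le r^2\},\qquad w=\frac{\Pi_e(z-e)}{r},\qquad s=\frac{\nu(e)'(e-z)}{r^2}.$$

The vector $\tilde x=(1,w,s)$ is an invertible linear function of $x$. We write $\tilde G$ for $G$ with each $x_i$ replaced by $\tilde x_i$.

If $A_\tau$ is not empty, its closure is $\{z\in\mathcal Z:m_\tau(z)\ge0\}$, which is a cap $U(e,r)$. Fix a small $r_0>0$. Call $\tau$ *narrow* if $r\le r_0$ and *wide* otherwise. We use the coordinates of $U(e,r)$ for narrow $\tau$, and those of $U(e,r_0)$ for wide $\tau$.

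**Lemma A.1.** *If $r_0$ is small enough, there are $\sigma,\bar w,\eta>0$ such that the following hold for $r\le r_0$.*

*(i) The cap $U(e,r)$ lies in $\{0\le s\le1,\ \|w\|\le\bar w\}$ and contains $V=\{1/4\le s\le1,\ \|w\|\le\sigma\}$. In these coordinates the density of $\mu$ is at most $Cr^\kappa$ on the cap and at least $cr^\kappa$ on $V$.*

*(ii) A narrow $\tau$ with cap $U(e,r)$ satisfies $\Delta(\tau)\ge c(r+|m_0(e)|)$ and $\|\tau-\tau_0\|>\eta$. A wide $\tau$ satisfies $\Delta(\tau)\ge c\|\tau-\tau_0\|$.*

*(iii) For $t\ge r$ there are at most $Ctr^{1-d}$ sets, each of measure at most $Cr^\kappa$, such that every cap $U(e,r')$ with $r'\le r$ and $|m_0(e)|\le t$ lies in one of them.*

*(iv) There are $\ell\asymp r^{2-d}$ disjoint caps $U(e_j,r)$ with $m_0(e_j)=0$.*

**Proof.** (i) By Blaschke's rolling theorem (Schneider, 2014, Section 3.2), $\mathcal Z$ contains a ball of fixed radius $\varrho$ tangent at $e$. It also lies in a ball of fixed radius $\varrho_1$ tangent at $e$. The outer ball gives $\|w\|^2\le2\varrho_1s$. The inner ball is

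$$\{r^2(2\varrho s-r^2s^2-\|w\|^2)\ge0\}.$$

If $r^2\le\varrho$ and $\sigma=\varrho^{1/2}/4$, the left side is at least $r^2\varrho/8$ on $V$. So the distance to $\partial\mathcal Z$ is at least $r^2/16$ on $V$. It is at most $r^2$ on the cap, and the Jacobian is $r^{d+1}$.

(ii) The continuous function $|m_0(e)|+\|\Pi_e\nabla m_0\|$ has no zero on $\partial\mathcal Z$, because by A.4 the hyperplane $m_0=0$ does not support $\mathcal Z$. For narrow $\tau$, $m_\tau$ vanishes on $\{s=1,\ \|w\|\le\sigma\}$. Hence, for small $r_0$,

$$\Delta(\tau)\ge|m_0(e)|-Cr^2+\sigma r\|\Pi_e\nabla m_0\|\ge c(r+|m_0(e)|).$$

A narrow active set has too little mass to contain $\{m_0\ge\frac12\max_{\mathcal Z}m_0\}$, which gives $\eta$. The closed active set of a wide $\tau$ contains a ball of fixed radius, which gives the last claim.

(iii) and (iv). By the first sentence of (ii), zero is a regular value of $m_0$ on $\partial\mathcal Z$. The zero set is therefore a nonempty compact manifold of dimension $d-2$. Also, the band $\{|m_0|\le t\}\subset\partial\mathcal Z$ has an $r$-net of at most $Ctr^{1-d}$ points. If $\|e-e_1\|\le r$ and $z\in U(e,r)$, then

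$$\nu(e_1)'(e_1-z)\le\nu(e)'(e-z)+\|\nu(e_1)-\nu(e)\|\,\|e_1-z\|\le Cr^2 .$$

So $U(e,r)\subset U(e_1,Cr)$, which proves (iii). Caps have diameter at most $Cr$, which proves (iv). ■

All norms on affine functions are equivalent. So, in cap coordinates, $h_\tau/\Delta(\tau)$ has bounded coefficients and has absolute value at least $c$ on a ball of radius $c$ in $V$. By A.2, for $t\neq0$,

$$\frac1n\sum_i\big(1-2\cdot1\{u_it\ge t^2\}\big)\ge c\min(|t|,1)-2a_nn^{-1/2}.$$

Take $t=h_\tau(z)$, multiply by $|h_\tau(z)|/\Delta(\tau)$ and integrate over $A_\tau$. This gives the drift bound

$$\sum_iEg_\tau(z_i,u_i)\ge k(\tau)\big(c\bar\Delta(\tau)-2a_nn^{-1/2}\big). \tag{6}$$

**Proof of Lemma 1.** The subgraphs of the functions in $\mathcal M_U$ are described by a bounded number of polynomial inequalities of degree at most two. So $\mathcal M_U$ is a VC-subgraph class with envelope $1_U$, and its index is bounded in terms of $d$.

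Let $T=\#\{i:z_i\in U\}$. Apply symmetrization, the uniform entropy bound and sub-Gaussian chaining (van der Vaart and Wellner, 1996, Lemma 2.3.6, Theorem 2.6.7 and Corollary 2.2.5). These steps need independence but not identical distributions. They bound the left side by $Cq^{1/2}\|T^{1/2}\|_q$. Since $T$ is binomial, $\|T\|_q\le C(n\mu(U)+q)$. ■

**Proof of Theorem 1.** Use Lemma A.1(iii) with a large constant $t$ and dyadic $r$ between $n^{-1/\kappa}$ and $r_0$, and add the set $\mathcal Z$. This gives at most $Cn$ sets $U$. Each active set lies in one of them with $n\mu(U)\le C(k(\tau)+1)$.

Apply Lemma 1 with $q=2\log n$, Markov's inequality and a union bound. With probability tending to one, for all $\tau$ and $g\in\{g_\tau,1_{A_\tau}\}$,

$$\Big|\sum_i\big(g(z_i,u_i)-Eg(z_i,u_i)\big)\Big|\le C\,[(k(\tau)+\log n)\log n]^{1/2}. \tag{7}$$

At a local minimizer $\tau\ne\tau_0$ with nonempty active set, (4) gives $\sum_ig_\tau(z_i,u_i)\le d$. If $k(\tau)\ge\log n$, then (6) and (7) imply $k(\tau)\bar\Delta(\tau)^2\le C\log n$.

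For narrow $\tau$ we have $k(\tau)\asymp nr^\kappa$ and $\bar\Delta(\tau)\ge cr$. Hence either $k(\tau)<\log n$ or $nr^{\kappa+2}\le C\log n$. In both cases $k(\tau)\le Ck_n$. By (7), $K_n(\tau)<C_*k_n$ for a suitable $C_*$.

So every element of $\mathcal T_n$ is wide and has $k(\tau)\ge cn$. Now use (6) and Lemma 1 with $U=\mathcal Z$ and $q=2$. Uniformly over $\mathcal T_n$,

$$cn\bar\Delta(\tau)\le d+2a_nn^{1/2}+O_p(n^{1/2}).$$

The rate follows from (3) and Lemma A.1(ii).

Finally, every $\tau$ with $\|\tau-\tau_0\|\le\eta$ is wide if $\eta$ is small. By (4), (6) and (7), $S_n'(\tau;\tau_0-\tau)<0$ on the boundary of this ball. The minimum of $S_n$ over the ball is thus attained at an interior point. By (7), that point belongs to $\mathcal T_n$. ■

**Lemma A.2.** *Let $\xi_i$ be at most $n$ independent vectors in $R^p$ with $\|\xi_i\|\le B$ and $P(\xi_i\ne0)\le Bk/n$. Suppose that, for at least $n/B$ indices, the smallest eigenvalue of $\operatorname{Cov}\xi_i$ is at least $k/(Bn)$. Then $X=\sum_i\xi_i$ satisfies*

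$$\sup_vP(\|X-v\|\le B)\le Ck^{-p/2},\qquad P(\|X\|\le B)\le Ck^{-p/2}\exp(-c\|EX\|^2/k).$$

*The constants depend only on $B$ and $p$. Without the covariance condition, the second bound holds without the factor $k^{-p/2}$.*

**Proof.** Esseen's (1966) inequality bounds the first probability by $C\int_{\|t\|\le1/B}\prod_i|\varphi_i(t)|\,dt$, where $\varphi_i$ is the characteristic function of $\xi_i$. Let $\xi_i^*$ be an independent copy of $\xi_i$. On this range of $t$,

$$|\varphi_i(t)|^2=E\cos t'(\xi_i-\xi_i^*)\le1-\tfrac12\operatorname{Var}(t'\xi_i).$$

So the product is at most $\exp(-ck\|t\|^2)$, which gives the first bound.

For the second bound, tilt each law by $\exp(t'\xi_i)$, where $t=-c_1EX/k$ and $c_1$ is small. This $t$ is bounded, so the tilted laws $P_t$ satisfy the hypotheses with a larger $B$. Moreover

$$P(\|X\|\le B)\le C\,E e^{t'X}\,P_t(\|X\|\le B),\qquad \log Ee^{t'X}\le t'EX+Ck\|t\|^2\le-c\|EX\|^2/k .$$

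Apply the first bound to $P_t$, or bound that probability by one. ■

By the Cauchy–Schwarz inequality, $\operatorname{Var}(t'\xi)\ge P(\xi=0)E(t'\xi)^2$. So the covariance condition holds if $P(\xi_i=0)\ge c$ and the nonzero values of $\xi_i$ are $\pm(1,\zeta)$, with $\zeta$ having density at least $ck/n$ on a ball of radius $c$. We always verify it in this way.

We record one more fact. Let $I$ be a set of $p$ indices for which $\tau_I$ has nonempty active set. Then $y_j>0$ for some $j\in I$, and so $h_{\tau_I}(z_j)=u_j$. Since the errors are distinct, $h_{\tau_I}$ is not identically equal to $u_i$ for any $i\notin I$. Hence, almost surely, no $i\notin I$ has $x_i'\tau_I\in\{0,y_i\}$. Formula (2) becomes

$$S_n'(\tau_I;v)=-v'G(\tau_I)+\sum_{i\in I,\,y_i>0}|x_i'v|+\sum_{i\in I,\,y_i=0}(x_i'v)_+ . \tag{8}$$

The points $z_i$, $i\in I$, lie in the closed active set, where $\tilde x$ is bounded. Therefore

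$$\tau_I\text{ is a local minimizer}\ \Longrightarrow\ \|\tilde G(\tau_I)\|\le C. \tag{9}$$

We now construct local minimizers inside one cap. Fix $\lambda>0$. Let $U=U(e,r)$ with $m_0(e)=0$, where

$$r_n\le r\le(\log n/n)^{1/(\kappa+2)},\qquad k=nr^\kappa,\qquad \lambda r^2\le M\le k^{-1/2}.$$

Then $kr^2\ge1$, so $M\le r$ and $kM\ge\lambda$.

Fix affinely independent $w_1,\dots,w_d\in R^{d-1}$ with $\|w_j\|<\sigma$. Let $B_0,\dots,B_d\subset V$ be disjoint balls of a small fixed radius, centered at $\zeta_0=(0,1/2)$ and $\zeta_j=(w_j,3/4)$. A *frame* is a tuple $I=(i_0,\dots,i_d)$ such that

$$z_{i_j}\in B_j\ \ (0\le j\le d),\qquad M<y_{i_0}\le2M,\qquad y_{i_1}=\dots=y_{i_d}=0 .$$

If the radius is small enough, every frame has

$$m_{\tau_I}=M_I(\phi_I(w)-s),$$

where $M_I\asymp M$ and $\phi_I$ is affine with $|\phi_I-3/4|\le1/8$ on $\|w\|\le\bar w$. The closed active set is convex, contains $B_0$ and misses $\{s=1\}$. It therefore lies in $U$. Thus $\tau_I$ is narrow, and

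$$k(\tau_I)\ge c_0k,\qquad \|\tau_I\|\le C_0M/r^2, \tag{10}$$

where $c_0$ and $C_0$ do not depend on $\lambda$. For frames we use the coordinates of $U$, in which (9) still holds.

Let $N_U$ be the number of frames for which $\tau_I$ is a strict local minimizer. It depends only on the observations in $U$. By the fact preceding (8), distinct frames almost surely give distinct points $\tau_I$.

**Lemma A.3.** *Suppose that at most $nr^{5/2}$ of the $z_i$ are fixed in $\mathcal Z\setminus U$. Suppose the others are independent, with absolutely continuous laws $\mu_i$ on $\mathcal Z$ such that*

$$\mu_i(dz)=\gamma\,(1+\theta(z)\operatorname{sgn}u_i)\,\mu(dz)\quad\text{on }U,\qquad 1\le\gamma\le2 .$$

*Assume either (a) $r=r_n$ and $\theta=0$, or (b) $\theta(z)=2F(-m_0(z))-1$. Then*

$$EN_U\ge cMk^{p/2},\qquad EN_U^2\le C(Mk^{p/2})^2\log n ,$$

*where the constants may depend on $\lambda$.*

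**Proof.** On $U$ we have $|m_0|+|\theta|\le Cr$, so $\mu_i\asymp\mu$ there. By (5), the number of non-fixed indices whose error lies in a given interval, divided by $n$, is within $O(r^{5/2})=o(M)$ of the $F$-measure of that interval. This remains true after deleting boundedly many indices.

*Step 1: the number of frames.* By A.2,

$$\sum_iP(z_i\in B_0,\ M<y_i\le2M)\asymp kM,\qquad \sum_iP(z_i\in B_j,\ y_i=0)\asymp k .$$

Each summand is $O(k/n)$. So the expected number of frames is $\asymp Mk^p$.

*Step 2: the drift.* Condition on the points of a frame $I$, and write $h=h_{\tau_I}$ and $\tilde G=\tilde G(\tau_I)$. On the active set, $h=-m_0+O(M)=O(r)$. Summing over the remaining non-fixed indices,

$$\frac1n\sum_i(1+\theta\operatorname{sgn}u_i)\operatorname{sgn}(u_i-h)=1-2F(-m_0)+\theta\,(1-O(r))+O(M).$$

This is $O(r)=O(k^{-1/2})$ in case (a). It is $O(r^2+M)=O(k^{-1/2})$ in case (b). Hence $\|E\tilde G\|\le Ck^{1/2}$ and $E\|\tilde G\|^2\le Ck$.

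*Step 3: the first moment.* By (8), $\tau_I$ is a strict local minimizer if

$$\tilde G=\sum_{j=0}^dt_j\tilde x_{i_j}\quad\text{with } |t_0|<1\text{ and }0<t_1,\dots,t_d<1 .$$

These vectors include a ball of radius $c$ about $\bar x=d^{-1}\sum_{j\ge1}\tilde x_{i_j}$. The first coordinate of $\bar x$ is 1. We show that $\tilde G$ falls in this ball with probability at least $ck^{-p/2}$.

Fix $\epsilon_0>0$ with $F(\epsilon_0)\le3/4$. Let $\mathcal P$ be the set of non-fixed $i\notin I$ with $u_i>\epsilon_0$, so that $|\mathcal P|\ge n/4-o(n)$. Each $i\in\mathcal P$ contributes $1_{A_{\tau_I}}(z_i)\tilde x_i$ to $\tilde G$. Generate its $z_i$ from a mixture of three laws:

- with probability $\pi=c_1k/n$, for a small $c_1$, the uniform law on $B_0$;
- with probability $1/2$, the law $\mu_i(\cdot\mid U^c)$;
- otherwise, the normalized remainder of $\mu_i$.

Condition on the indices of the third kind, on their positions, and on all $z_i$ with $i\notin\mathcal P$. If $n_1$ indices of $\mathcal P$ remain, then

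$$\tilde G=v+T(1,\zeta_0)+\Big(0,\sum_{l=1}^T\chi_l\Big).$$

Here $v$ is fixed and has an integer first coordinate $v_1$. The variable $T$ is binomial with parameters $n_1$ and $\pi/(\pi+1/2)$. The $\chi_l$ are iid uniform on $B_0-\zeta_0$ and independent of $T$.

By Step 2 and Markov's inequality, with probability at least $1/2$ the conditional mean of $\tilde G$ has norm at most $Ck^{1/2}$ and $n_1\ge n/10$. On this event $ET\asymp\operatorname{Var}T\asymp k$, and the integer $1-v_1$ is within $Ck^{1/2}$ of $ET$. The de Moivre–Laplace local theorem gives $P(T=1-v_1)\ge ck^{-1/2}$.

For this value of $T$, the vector $\bar x-v-T(1,\zeta_0)$ has first coordinate zero and norm at most $Ck^{1/2}$. The density of $T^{-1/2}\sum_l\chi_l$ converges uniformly to a normal density as $T\to\infty$ (Bhattacharya and Rao, 1976, Theorem 19.1). So the other $d$ coordinates of $\tilde G$ fall within $c$ of those of $\bar x$ with probability at least $ck^{-d/2}$. With Step 1, this gives $EN_U\ge cMk^{p/2}$.

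*Step 4: the second moment.* Condition on the points of two frames $I$ and $J$, which may share indices. Remove the indices of $J$ from $\mathcal P$, and condition also on all $z_i$ with $i\notin\mathcal P$. Put

$$\rho=\rho(I,J)=\sup_{\|w\|\le\bar w}|\phi_I-\phi_J|,\qquad W=A_{\tau_I}\triangle A_{\tau_J}.$$

If both frames give local minimizers, then (9) gives $\|\tilde G(\tau_J)-\tilde G(\tau_I)\|\le C$ and $\|\tilde G(\tau_I)\|\le C$.

Consider the first event, with $\rho>0$. An index $i\in\mathcal P$ contributes $\pm1_W(z_i)\tilde x_i$ to the difference, and $\mu_i(W)\le Ck\rho/n$. Apply the linear map

$$(1,w,s)\mapsto\big(1,\,w,\,(s-\phi_I(w))/\rho\big).$$

The image of $W$ is bounded. Since $|\phi_I-\phi_J|\ge c\rho$ on a ball of radius $c$ in $\{\|w\|\le\sigma\}$, the image of $W\cap V$ contains a $d$-dimensional ball of radius $c$. The density there is at least $ck\rho/n$. So Lemma A.2 applies with $k\rho$ in place of $k$. The image of a ball of radius $C$ in $R^p$ is covered by $C/\rho$ unit balls. The first event therefore has probability at most $C\rho^{-1}(k\rho)^{-p/2}$.

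Next condition on the indices and positions of the points in $W$, which determine the first event. Except with probability $e^{-cn}$, at least $n/10$ indices of $\mathcal P$ remain. They are independent with laws $\mu_i(\cdot\mid W^c)$, and $B_0\subset A_{\tau_I}\setminus W$. By Lemma A.2, the second event has conditional probability at most $Ck^{-p/2}$. Altogether, both frames give local minimizers with probability at most

$$Ck^{-p/2}\min\{1,\rho^{-1}(k\rho)^{-p/2}\},$$

where the minimum is 1 if $\rho=0$.

If $\rho(I,J)\le t$, the $d$ censored points of $J$ lie in the slab $|s-\phi_I(w)|\le t$. A shared index occupies the same position in both tuples. So for $t\ge1/k$ the expected number of such pairs of frames is at most

$$CMk^p(1+kM)(1+kt)^d\le CM^2k^{p+1}(kt)^d .$$

Sum over $t=2^j/k\le1$, $j\ge0$, placing all pairs with $\rho\le1/k$ in the first class. This gives

$$EN_U^2\le CM^2k^{p/2+1}\sum_t t^{-1}(kt)^{d-p/2}=CM^2k^p\sum_t t^{(d-3)/2}\le CM^2k^p\log n,$$

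because $d\ge3$. ■

Both lower bounds use the caps $U_1,\dots,U_\ell$ of Lemma A.1(iv). Let $\mathcal F_j$ record the indices and positions of the observations in $U_1\cup\dots\cup U_j$. Then $N_{U_j}$ is $\mathcal F_j$-measurable.

Let $\mathcal E_j\in\mathcal F_{j-1}$ be the event that the first $j-1$ caps hold at most $nr^{5/2}$ observations. The caps have total measure at most $Cr^{\kappa+2-d}\le Cr^3$. By Markov's inequality, all $\mathcal E_j$ hold with probability tending to one.

Given $\mathcal F_{j-1}$, the unrevealed $z_i$ are iid with law $\mu^{(j)}$, which is $\mu$ conditioned to avoid the earlier caps. On $U_j$ this law is $\gamma\mu$ with $1\le\gamma\le2$.

**Proof of Theorem 2.** Take $r=(\epsilon\log n/n)^{1/(\kappa+2)}$ with $0<\epsilon\le1$, and $M=Rr^2/C_0$. Work conditionally on $\mathcal F_{j-1}$, on the event $\mathcal E_j$.

Define a law $P^*$ as follows. For each unrevealed $i$, multiply $\mu^{(j)}$ on $U_j$ by $1+\theta\operatorname{sgn}u_i$, with $\theta$ as in case (b). Off $U_j$, multiply it by the constant that restores total mass one. Lemma A.3 and the Cauchy–Schwarz inequality give

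$$P^*(N_{U_j}\ge1)\ge c/\log n .$$

Each factor of $P^*$ has chi-square divergence at most $C_1r^{\kappa+2}$ from $\mu^{(j)}$, where $C_1$ depends on neither $R$ nor $\epsilon$. So the likelihood ratio has second moment at most $\exp(C_1nr^{\kappa+2})=n^{C_1\epsilon}$. By the Cauchy–Schwarz inequality again,

$$P(N_{U_j}\ge1\mid\mathcal F_{j-1})\ge c\,n^{-C_1\epsilon}(\log n)^{-2}\qquad\text{on }\mathcal E_j .$$

Choose $\epsilon$ with $C_1\epsilon<(d-2)/(\kappa+2)$. The probability that all $\mathcal E_j$ hold and all $N_{U_j}$ vanish is then at most $\exp\{-c\,\ell\,n^{-C_1\epsilon}(\log n)^{-2}\}$, which tends to zero.

So with probability tending to one some frame gives a strict local minimizer $\tau$. By (10) and (7), $\|\tau\|\le R$ and $K_n(\tau)\ge c_0k/2=c_*k_n$, where $c_*=c_0\epsilon^{\kappa/(\kappa+2)}/2$. By Lemma A.1(ii), $\|\tau-\tau_0\|>\eta$. ■

**Proof of Theorem 3.** *Lower bound.* Take $r=r_n$, so that $k=r_n^{-2}$. Take $M=r_n$ if $R=\infty$, and $M=Rr_n^2/C_0$ otherwise. In both cases $\ell Mk^{p/2}\asymp\Lambda_n(R)$.

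By case (a) of Lemma A.3, $E(N_{U_j}\mid\mathcal F_{j-1})\ge cMk^{p/2}$ on $\mathcal E_j$. By the same lemma, the martingale sum

$$\sum_{j=1}^\ell1_{\mathcal E_j}\big(N_{U_j}-E(N_{U_j}\mid\mathcal F_{j-1})\big)$$

has variance at most $C\ell(Mk^{p/2})^2\log n=o(\Lambda_n(R)^2)$. Minimizers from different caps are distinct, and by (10) they have norm at most $R$. Chebyshev's inequality gives the lower bound.

*Upper bound.* Fix a set $I$ of $p$ indices and condition on its points. Suppose $\tau=\tau_I$ has nonempty active set, and put $D_0=C_2a_nn^{-1/2}$ with $C_2$ large. We claim that

$$P(\tau_I\text{ is a local minimizer}\mid z_i,\ i\in I)\le Ck(\tau)^{-p/2}\exp\big(-ck(\tau)\bar\Delta(\tau)^2\,1\{\bar\Delta(\tau)\ge D_0\}\big). \tag{11}$$

Suppose $\bar\Delta(\tau)\ge D_0$. Let $v$ be the coefficient vector of $h_\tau/\Delta(\tau)$ in cap coordinates, which is bounded. Almost surely, $-v'\tilde G(\tau)=\sum_{i\notin I}g_\tau(z_i,u_i)$. Omitting $p$ indices changes the left side of (6) by at most $pk(\tau)/n$. Hence $\|E\tilde G(\tau)\|\ge ck(\tau)\bar\Delta(\tau)$.

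By A.4 we can fix $c_2>0$ with $\mu(m_0\le-c_2)>c_2$. If $\mu(A_\tau)\le1-c_2$, the covariance condition holds by Lemma A.1(i), and (11) follows from (9) and Lemma A.2. Otherwise $A_\tau$ meets $\{m_0\le-c_2\}$, so $\Delta(\tau)\ge c_2$. The last sentence of Lemma A.2 then gives the bound $Ce^{-cn}$, which implies (11).

*Wide minimizers.* Here $k(\tau)\asymp n$. If $\Delta(\tau_I)\le D$, every $i\in I$ satisfies $|u_i|\le D$ or $|m_0(z_i)|\le D$. For $D\ge D_0$ the expected number of such indices is at most $CnD$. So the expected number of sets $I$ with $\bar\Delta(\tau_I)\le D$ is at most $C(nD)^p$, a bound that is trivial for $D\ge1$. By (11), the expected number of wide strict local minimizers is at most

$$C(n^{1/2}D_0)^p+C\sum_{j\ge1}(2^jn^{1/2}D_0)^p\exp(-c4^jnD_0^2)\le Ca_n^p .$$

By (3) their number is $O_p(1)$. With Lemma A.1(ii), this proves the last statement of the theorem.

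*Narrow minimizers.* Group them by dyadic $r\le r_0$ and dyadic $D\le1$. In the class $(r,D)$ the cap is $U(e,r')$ with $r/2<r'\le r$, and $D/2<\bar\Delta(\tau)\le D$. Put $k=nr^\kappa\asymp k(\tau)$.

By Lemma A.1(ii), $D\ge cr$ and $|m_0(e)|\le CD$. If $kD^2\ge1$, then $D\ge c\max(r,k^{-1/2})\ge cr_n>2D_0$. So, whether or not $kD^2\ge1$, the right side of (11) is at most $Ck^{-p/2}\exp(-ckD^2)$.

By Lemma A.1(iii), all points of $I$ lie in one of at most $CDr^{1-d}$ sets of measure at most $Ck/n$. At least one of these points is uncensored. Its response $y_i=m_\tau(z_i)$ is at most $Rr^2$ if $\|\tau\|\le R$. It is also at most $\Delta(\tau)+|m_0(z_i)|\le CD$ if $D<1$. By A.2 and (5), the expected number of candidates for this point in a given set is at most $Ck\omega$, where

$$\omega=D+r_n\quad(R=\infty),\qquad \omega=r^2+r_n^2\quad(R<\infty).$$

For $R=\infty$ and $D=1$ this bound is trivial. The expected number of candidates for each of the other $d$ points is at most $Ck$. So the expected number of narrow strict local minimizers with $\|\tau\|\le R$ is at most

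$$C\sum_r\sum_{D\ge cr}Dr^{1-d}\,k^{p/2}\,\omega\,\exp(-ckD^2).$$

Substitute $r=tr_n$ and $D=\delta r_n$, so that $k=t^\kappa r_n^{-2}$. For both finite and infinite $R$, the sum is at most

$$C\Lambda_n(R)\sum_t(1+t^2)\,t^{1-d+\kappa p/2}\sum_{\delta\ge ct}\delta(1+\delta)\exp(-ct^\kappa\delta^2).$$

The inner dyadic sum is at most $C(1+t^{-\kappa})\exp(-ct^{\kappa+2})$. The outer dyadic sum is then bounded, because

$$1-d+\kappa p/2-\kappa=(d-1)(\kappa/2-1)>0 .$$

Markov's inequality gives $N_n(R)=O_p(\Lambda_n(R))$. ■

## References

Auer, P., M. Herbster and M.K. Warmuth, 1996. Exponentially many local minima for single neurons. Advances in Neural Information Processing Systems 8, 316–322.

Bhattacharya, R.N. and R.R. Rao, 1976. Normal Approximation and Asymptotic Expansions. Wiley.

Bilias, Y., K. Florios and S. Skouras, 2019. Exact computation of censored least absolute deviations estimator. Journal of Econometrics 212, 584–606.

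Buchinsky, M., 1994. Changes in the U.S. wage structure 1963–1987: application of quantile regression. Econometrica 62, 405–458.

Bykhovskaya, A. and J.A. Duffy, 2025. Estimation of a dynamic Tobit model with a unit root. arXiv:2512.12110.

Caner, M., 2006. M-estimators with non-standard rates of convergence and weakly dependent data. Journal of Statistical Planning and Inference 136, 1207–1219.

de Jong, R. and A.M. Herrera, 2011. Dynamic censored regression and the open market desk reaction function. Journal of Business and Economic Statistics 29, 228–237.

Doukhan, P., P. Massart and E. Rio, 1995. Invariance principles for absolutely regular empirical processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 31, 393–427.

Esseen, C.G., 1966. On the Kolmogorov–Rogozin inequality for the concentration function. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 5, 210–216.

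Fitzenberger, B., 1997. A guide to censored quantile regressions. Handbook of Statistics 15, 405–437.

Fitzenberger, B. and P. Winker, 2007. Improving the computation of censored quantile regressions. Computational Statistics and Data Analysis 52, 88–108.

Kim, J. and D. Pollard, 1990. Cube root asymptotics. Annals of Statistics 18, 191–219.

Koenker, R. and G. Bassett, 1978. Regression quantiles. Econometrica 46, 33–50.

Mei, S., Y. Bai and A. Montanari, 2018. The landscape of empirical risk for nonconvex losses. Annals of Statistics 46, 2747–2774.

Müller, P. and S. van de Geer, 2016. Censored linear model in high dimensions. TEST 25, 75–92.

Pollard, D., 1990. Empirical Processes: Theory and Applications. NSF-CBMS Regional Conference Series, vol. 2.

Powell, J.L., 1984. Least absolute deviations estimation for the censored regression model. Journal of Econometrics 25, 303–325.

Reeds, J.A., 1985. Asymptotic number of roots of Cauchy location likelihood equations. Annals of Statistics 13, 775–784.

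Rényi, A. and R. Sulanke, 1963. Über die konvexe Hülle von n zufällig gewählten Punkten. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 2, 75–84.

Schneider, R., 2014. Convex Bodies: The Brunn–Minkowski Theory, second edition. Cambridge University Press.

van der Vaart, A. and J. Wellner, 1996. Weak Convergence and Empirical Processes. Springer.

Womersley, R.S., 1986. Censored discrete linear $l_1$ approximation. SIAM Journal on Scientific and Statistical Computing 7, 105–122.

Yehudai, G. and O. Shamir, 2020. Learning a single neuron with gradient methods. Proceedings of the 33rd Conference on Learning Theory.
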